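# On the Worst-Case Incomparability of Layer-wise and Entire-Model Top $k$ Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A worker that sparsifies its gradient with Top $k$ can apply the operator to each layer, to the entire model, or to buckets of layers. At a fixed kept fraction $\delta$, all these choices send the same number of entries. Dutta et al. (2020) compared convergence bounds and concluded that layer-wise compression is better in theory. We ask whether such a comparison can hold for the iterates themselves.

We study worker-side Top $k$ with an uncompressed broadcast. Without error feedback, a standard argument shows that every bucketing converges on smooth, lower-bounded problems with strong growth constant $\rho<1/(1-\delta)$. For rational $\delta<1/2$ and every $\rho>1/(1-\delta)$, we prove that the set of convergent bucketings is arbitrary. For any prescribed set, we construct a strongly convex quadratic problem, with sufficiently wide layers, on which those bucketings converge linearly from every point and each other bucketing diverges exponentially from an open cone. Two workers suffice if divergence is replaced by stalling, and deciding whether any bucketing converges is NP-hard. With classical error feedback and a constant step size, any prescribed set of bucketings can still be made arbitrarily faster than the rest, provided that the heterogeneity of the workers may grow.

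## 1 Introduction

Data-parallel training exchanges gradients at every step, and Top $k$ sparsification reduces this traffic by sending only the entries of largest magnitude. An implementation must decide which entries compete with one another. Selection may take place within each layer or across the entire model. Frameworks also fuse tensors before communicating them (Sergeev and Del Balso 2018), which suggests a range of intermediate choices. We call a partition of the layers a *bucketing*.

Dutta et al. (2020) drew attention to this decision. They bounded the convergence rate of layer-wise compression and argued that the bound is no worse than its entire-model counterpart. Their analysis assumes that the compressed gradient is a descent direction. They verify this for unbiased operators, Random $k$ and sign compression, but not for Top $k$. In their experiments, Top $k$ is also the method for which entire-model compression is sometimes clearly better.

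Other work has compared the two choices empirically (Eghlidi and Jaggi 2020) and proved upper bounds for layer-wise methods with error feedback (Shi et al. 2020; Duric et al. 2027). The closest negative results concern a single compressor. Alistarh et al. (2018) observed that large, opposite entries at two workers can occupy the whole message and then cancel. Beznosikov et al. (2020) constructed quadratics on which distributed Top $k$ diverges along a ray, because every transmitted entry has the wrong sign. Berg Thomsen, Taylor, and Dieuleveut (2026) showed that classical error feedback can fail to reach arbitrary accuracy when workers are heterogeneous. Our constructions use both the cancellation and the wrong-sign mechanism. We know of no earlier result that determines how convergence under one bucketing constrains convergence under another.

A small example suggests that neither choice dominates. Take two workers, two layers of three entries, and a budget of one entry per layer. Consider the gradient pairs

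$$(\pm1.1,\,1,\,1\mid \pm2.2,\,2,\,2)\qquad\text{and}\qquad(\pm1.1,\,\pm1.1,\,1\mid 1,\,1,\,1).$$

For the first pair, the layer-wise messages cancel and the entire-model messages do not. For the second pair, the roles are reversed.

This example describes one step, and it leaves three questions. Can one bucketing fail on a problem where another converges from every starting point? How much disagreement among the workers does that require? Does any order survive among the intermediate bucketings? We answer these questions for worker-side Top $k$ with an uncompressed broadcast.

**A sharp threshold for arbitrary behavior.** Without error feedback, all bucketings converge when the strong growth constant is below $\rho^\star=1/(1-\delta)$. This is a routine consequence of the theory of biased gradients (Ajalloeian and Stich 2020). Our main result is that, for rational $\delta<1/2$, *every* pattern of convergence and divergence occurs at any constant above $\rho^\star$. The objective is always $\frac12\|x\|^2$, and every local loss is a strongly convex quadratic. When 1% of the entries are kept, a variance across workers of 1.02% of the squared gradient norm suffices.

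**Hardness of choosing a bucketing.** In the same regime, it is NP-hard to decide whether a convergent bucketing exists, even with two workers and buckets of consecutive layers.

**Separation under error feedback.** For every rational $\delta\in(0,1)$, arbitrary patterns persist under classical constant-step error feedback, with an arbitrarily long delay in place of divergence. Here the heterogeneity of the workers grows with the delay.

## 2 Preliminaries

We consider $n$ workers that solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

The model has $L\ge2$ layers of $m$ coordinates each, so $d=Lm$. Each layer contributes a budget of $k$ entries, and $\delta=k/m\in(0,1)$.

**Notations.** We write $[L]=\{1,\dots,L\}$. The indices $t$, $i$, $j$ and $p$ refer to steps, workers, layers and coordinates, respectively. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $1_p$ is the $p$-th standard basis vector, and $x_S$ is $x$ with its entries outside $S$ set to zero.

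## 3 Bucketed Gradient Compression

**Definition 1** (Bucketed Top $k$). A bucketing $P$ is a partition of $[L]$. In each bucket $B\in P$, the operator $Q_P$ keeps the $k|B|$ entries of largest magnitude among the layers of $B$ and zeroes the others. Ties are broken by a fixed order on the coordinates.

The kept set depends only on magnitudes, and $Q_P(ax)=aQ_P(x)$ for all real $a$. Singleton buckets give layer-wise compression. A single bucket gives entire-model compression.

> **Algorithm 1: Bucketed Top $k$**
>
> **Input:** bucketing $P$, initial point $x_0$, step sizes $\eta_t$. Set $e_0^i=0$.
>
> For $t=0,1,\dots$:
> 1. Worker $i$ forms $v_t^i=\nabla f_i(x_t)+e_t^i$ and sends $Q_P(v_t^i)$.
> 2. It sets $e_{t+1}^i=0$ (*plain version*) or $e_{t+1}^i=v_t^i-Q_P(v_t^i)$ (*error feedback*).
> 3. All workers set $x_{t+1}=x_t-\frac{\eta_t}{n}\sum_iQ_P(v_t^i)$.

The plain version is the framework of Dutta et al. (2020) with the identity operator at the master, which they use to model all-reduce. We study this version until Section 5. Its update direction is

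$$h_P(x)=\frac1n\sum_{i=1}^nQ_P(\nabla f_i(x)).$$

### 3.1 Setup

**Assumption 1** (Smoothness and lower bound). The gradient of $f$ is $\mathcal L$-Lipschitz, and $f\ge f^\star$ for some $f^\star\in\mathbb R$.

**Assumption 2** (Strong growth). For all $x$, $\ \frac1n\sum_i\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2$.

**Remark 1.** Our problems also fit the stochastic model of Dutta et al., which does not require independence between workers. Assign the losses to the workers by a fresh uniformly random permutation at each step. The iterates of the plain version are unchanged. Each worker's gradient is now unbiased and satisfies their strong growth condition in the Euclidean norm, with constant $\rho$ and no additive term.

Define $\Phi_P(g)=\|Q_P(g)\|^2-\delta\|g\|^2$. Both sides of the threshold rest on the following identity.

**Lemma 1.** *Let $g_1,\dots,g_n$ have mean $\bar g$. Put $r_i=g_i-Q_P(g_i)$ and $h=\frac1n\sum_iQ_P(g_i)$. Then*

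$$2\langle h,\bar g\rangle=\frac1n\sum_i\Big(\|\bar g-r_i\|^2+\Phi_P(g_i)\Big)+\|\bar g\|^2-\frac{1-\delta}{n}\sum_i\|g_i\|^2. \tag{1}$$

*Moreover, $\Phi_P(g)\ge\min(\delta,1-\delta)\,(|g_p|-|g_{p'}|)^2$ whenever $p$ and $p'$ lie in the same bucket.*

## 4 Convergence Analysis

All proofs are in Appendix A. We begin with the regime in which every bucketing is safe.

**Proposition 1** (Below the threshold). *Let Assumptions 1 and 2 hold with $\rho<\rho^\star:=1/(1-\delta)$, and put $\varepsilon=(1-\rho/\rho^\star)/2$. For every bucketing and every constant step $0<\eta\le\varepsilon/(\mathcal L\rho)$, the plain version satisfies*

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^\star)}{\varepsilon\eta T}.$$

Just above $\rho^\star$, identity (1) leaves little room for failure. Most workers must have nearly equal magnitudes within each bucket, and must discard almost exactly the true gradient. The first condition can be broken by merging layers of different scales. The second can be broken by splitting a bucket whose cancelling entries are unevenly distributed. We use the two conditions to single out bucketings.

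**Definition 2** (Trap). A trap assigns to each layer $j$ a *level* $\ell(j)\in\{1,1+\frac1L,\dots,2-\frac1L\}$ and an integer *surplus* $s(j)$ with $|s(j)|<L$. The surpluses of the layers at each level must sum to zero. The trap *catches* $P$ if, on every bucket of $P$, the level is constant and the surpluses sum to zero.

**Lemma 2.**

*(i) For every bucketing, some trap catches it and no other bucketing.*

*(ii) From a CNF formula with $V$ variables and $M$ clauses, none tautological, one can compute in polynomial time at most $M+L^2$ traps on $L=2V$ layers. The bucketings caught by none of these traps correspond bijectively to the satisfying assignments, and their buckets consist of consecutive layers.*

**The construction.** We now place any list of traps $(\ell_c,s_c)$, $c\in[C]$, in one problem. The growth constant must not increase with $C$, so the traps will share coordinates and use orthogonal sign patterns.

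Fix a rational $\delta<1/2$, let $\nu=\delta/(1-\delta)<1$, and fix a rational $\tau_1\in(1,2]$ with $\tau_1^2\nu<1$. Choose an integer $q$ such that $\kappa=\delta q$ is an integer and $\kappa\ge L$. Choose a set $\Omega$ with $C^2\le|\Omega|\le4C^2$ and functions $\chi_c:\Omega\to\{\pm1\}$ such that every product of two or four distinct $\chi_c$ has mean zero. Such functions are standard (Alon, Babai, and Itai 1986), and we recall them in the appendix.

Index the coordinates by $(j,a,\omega)\in[L]\times[q]\times\Omega$, so that $m=q|\Omega|$ and $k=\kappa|\Omega|$. The *decoy* coordinates of trap $c$ are

$$D_c=\{(j,a,\omega):a\le\kappa+s_c(j)\}.$$

Their complement $U_c$ consists of the *signal* coordinates. For every trap, $a=1$ gives decoys and $a=q$ gives signals.

Let $b_c$ and $u_c$ be the restrictions to $D_c$ and $U_c$ of the vector with entries $\ell_c(j)\chi_c(\omega)$. These $2C$ vectors are orthogonal. Since $\sum_j\ell_c(j)^2s_c(j)=0$, we have $\|b_c\|^2=\nu\|u_c\|^2$. Let $\Pi$ be the orthogonal projector onto their span, and define

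$$\mathbf N=\sum_{c=1}^C\frac{b_cu_c^\top+u_cb_c^\top}{\|u_c\|^2}.$$

Then

$$\mathbf Nu_c=b_c,\qquad \mathbf Nb_c=\nu u_c,\qquad \mathbf N^2=\nu\Pi. \tag{2}$$

Two workers with Hessians $\mathbf I\pm\tau\mathbf N$ have gradients $u_c\pm\tau b_c$ at the point $u_c$. If $\tau>1$ and trap $c$ catches $P$, they send only decoys, which cancel. The main difficulty is to show that an uncaught bucketing makes progress *everywhere*, including at points that mix several traps.

**Lemma 3** (Rigidity). *There is $K_0\ge1$, depending only on $\delta$, with the following property. Suppose that none of the $C$ traps catches $P$. For $\tau\in[1,\tau_1]$ and $x\in\mathbb R^d$, put $g=x+\tau\mathbf Nx$ and $r=g-Q_P(g)$. Then*

$$\|x-r\|^2+\Phi_P(g)+\|x-\Pi x\|^2\ge\frac{\|x\|^2}{K_0d^3}.$$

This margin also lets us add a small fraction of workers that turn stalling into divergence.

**Proposition 2** (Above the threshold). *Fix a rational $\delta\in(0,1/2)$ and $\rho>\rho^\star$. Given $C\ge1$ traps on $L$ layers, one can construct, in time polynomial in $L$ and $C$, a width $m$ and two problems. The first has two workers and the second has polynomially many. Both satisfy Assumption 2 with constant $\rho$, and have*

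$$f_i(x)=\tfrac12x^\top\mathbf H_ix,\qquad 0\prec\mathbf H_i\prec2\mathbf I,\qquad f(x)=\tfrac12\|x\|^2,$$

*with rational $\mathbf H_i$. For $\zeta=\delta/(8K_0d^3)$, the plain version behaves as follows.*

*(i) If no listed trap catches $P$, then in both problems, for every $x_0$ and every constant step $\eta\in(0,\zeta/4]$,*
$$f(x_t)\le(1-\eta\zeta)^tf(x_0).$$

*(ii) If a listed trap catches $P$, there is a nonempty open cone of starting points such that, for all steps $\eta_t\in(0,1]$, the two-worker problem has $f(x_t)\ge f(x_0)/2$, and the second problem has*
$$f(x_t)\ge\frac{f(x_0)}2\prod_{t'<t}\Big(1+\frac{4\eta_{t'}}n\Big)^2.$$
*On one ray of this cone, both bounds hold for all positive step sizes.*

Combining this with Lemma 2 gives our main result.

**Proposition 3** (Arbitrary patterns and hardness). *Fix a rational $\delta\in(0,1/2)$ and $\rho>\rho^\star$, and consider the plain version.*

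*(i) Let $\mathcal F$ be any proper subset of the bucketings of $L\ge2$ layers. There are problems as in Proposition 2 on which conclusion (i) holds for every $P\in\mathcal F$ and conclusion (ii) holds for every $P\notin\mathcal F$.*

*(ii) Given a two-worker problem of the form in Proposition 2, it is NP-hard to decide whether some bucketing and some constant step size give convergence to the minimizer from every starting point. The same holds if buckets must consist of consecutive layers.*

**Remark 2.** With two workers, the direction $-h_P$ never points uphill. Indeed, $Q_P$ is a nearest-point map onto a fixed set, so $\langle Q_P(a)-Q_P(a'),a-a'\rangle\ge0$. Taking $a=\nabla f_1$ and $a'=-\nabla f_2$ gives $\langle h_P,\nabla f\rangle\ge0$. This is why our divergent problem has additional workers.

**Layer-wise compression versus entire-model compression.** One trap, in dimension $O(L^2)$ for fixed $\delta$, makes layer-wise compression diverge while every other bucketing converges. Another does the same to entire-model compression. For $L\ge3$, both may converge while all intermediate bucketings diverge, or a single intermediate bucketing may be the only one that converges. Supporting the two extremes, as Dutta et al. recommend, is therefore insufficient in the worst case.

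These examples do not contradict their convergence propositions, which are conditional on the descent assumption. They locate the limit of that approach for Top $k$. Below $\rho^\star$, descent with zero residual follows from strong growth for every bucketing. Above $\rho^\star$, for rational $\delta<1/2$, it can hold for an arbitrary set of bucketings and fail for all the others.

## 5 Error Feedback

Top $k$ is commonly used with error feedback (Seide et al. 2014; Stich, Cordonnier, and Jaggi 2018). An unsent entry then accumulates until it outgrows the decoys. If the decoys may be large, this takes arbitrarily long, and the delay can again be aimed at any set of bucketings.

**Proposition 4** (Arbitrary delays). *Fix a rational $\delta\in(0,1)$, an integer $L\ge2$, and a proper subset $\mathcal F$ of the bucketings. There are a width $m$, a number of workers $n$, a convex quadratic $f$ with minimum zero, and constants $\mu\in(0,1)$ and $\Gamma_0$ with the following property. For every $\Gamma>\Gamma_0$, the function $f$ is the average of $n$ convex, $1$-smooth quadratics on which Algorithm 1, started at zero, with or without error feedback, satisfies:*

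*(i) if $P\in\mathcal F$ and $\eta=1$, then $f(x_t)\le\frac d2(1-\mu)^{2t}$ for all $t$;*

*(ii) if $P\notin\mathcal F$, then for every constant step size, $f(x_t)\ge1/n$ for all $t<\Gamma$.*

**Remark 3.** Only the linear terms of the local losses depend on $\Gamma$. The ratio of iteration counts is thus unbounded at a fixed objective, dimension and accuracy. These problems do not satisfy Assumption 2. They satisfy the version used by Dutta et al., with an additive term $\sigma^2\le kL\Gamma^2$.

## 6 Conclusion

For plain worker-side Top $k$ with a rational kept fraction $\delta<1/2$, the growth constant $1/(1-\delta)$ separates two regimes. Below it, every bucketing converges. Above it, the convergent bucketings can form any set, and deciding whether that set is empty is NP-hard. Classical error feedback does not restore an ordering when heterogeneity is unrestricted.

These are worst-case results, and the guaranteed rates in Proposition 2 are only inverse polynomial in the size of the problem. They show that a theoretical preference for one bucketing needs information beyond smoothness, convexity and a growth condition. We have not settled the boundary $\rho=\rho^\star$, the threshold for $\delta\ge1/2$, compression at the master, or other feedback mechanisms such as EF21 (Richtárik, Sokolov, and Fatkhullin 2021).

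## Appendix A. Convergence Analysis: Proofs

### Lemma 1 (Descent identity)

*Proof.* Since $h=\bar g-\frac1n\sum_ir_i$,

$$2\langle h,\bar g\rangle=\|\bar g\|^2+\frac1n\sum_i\big(\|\bar g-r_i\|^2-\|r_i\|^2\big).$$

Substituting $\|r_i\|^2=(1-\delta)\|g_i\|^2-\Phi_P(g_i)$ gives (1).

In a bucket, let $\gamma$ be the smallest kept magnitude. Exactly a $\delta$ fraction of the entries is kept, so the bucket contributes

$$(1-\delta)\sum_{p\text{ kept}}(g_p^2-\gamma^2)+\delta\sum_{p\text{ dropped}}(\gamma^2-g_p^2)$$

to $\Phi_P(g)$. All summands are nonnegative. The contribution is therefore at least $\min(\delta,1-\delta)(\max_p g_p^2-\min_p g_p^2)$, which implies the second claim. ∎

### Proposition 1 (Below the threshold)

*Proof.* Lemma 1 gives $\langle h_P,\nabla f\rangle\ge\varepsilon\|\nabla f\|^2$. Jensen's inequality gives $\|h_P\|^2\le\rho\|\nabla f\|^2$. By smoothness,

$$f(x_{t+1})\le f(x_t)-\eta\Big(\varepsilon-\frac{\mathcal L\rho\eta}2\Big)\|\nabla f(x_t)\|^2\le f(x_t)-\frac{\eta\varepsilon}2\|\nabla f(x_t)\|^2.$$

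Summing over $t<T$ completes the proof. ∎

### Lemma 2 (Traps)

*Proof.* (i) Give the buckets of $P$ distinct levels. In each bucket $B$, give one layer surplus $1-|B|$ and every other layer surplus $1$. This trap catches $P$, and the levels force any caught bucketing to refine $P$. A nonempty subset $B'\subseteq B$ has total surplus $|B'|$ or $|B'|-|B|$, which vanishes only if $B'=B$.

(ii) Associate variable $v$ with the pair $\{2v-1,2v\}$. For every other pair $\{j,j'\}$, include the trap with all levels equal to $1$, with $s(j)=1$ and $s(j')=-1$, and with zero surplus elsewhere. It catches exactly the bucketings that join $j$ and $j'$.

A bucketing that escapes these traps is determined by which variable pairs it joins. Read a joined pair as *true* and a split pair as *false*. For each clause, start from $\ell\equiv1$ and $s\equiv0$, and make the following changes:

- for each positive literal $v$, set $\ell(2v)=1+1/L$;
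- for each negative literal $\neg v$, set $s(2v-1)=1$ and $s(2v)=-1$.

No variable has both signs in the clause, so this is a trap. Among the remaining bucketings, it catches exactly those that split every positive pair and join every negative pair. These are the assignments that falsify the clause. ∎

### The sign patterns

Let $\mathbb F$ be the smallest field of characteristic two with at least $C$ elements, and choose distinct $\varphi_1,\dots,\varphi_C\in\mathbb F$. View $\Omega=\mathbb F^2$ as a space of binary vectors with its dot product, and set

$$\chi_c(\omega)=(-1)^{\omega\cdot(\varphi_c,\varphi_c^3)}.$$

A product of these functions has mean zero unless the corresponding vectors $(\varphi_c,\varphi_c^3)$ sum to zero. Two distinct vectors do not sum to zero. If four distinct elements $\varphi,\varphi',\varphi'',\varphi'''$ sum to zero, their cubes sum to $(\varphi+\varphi')(\varphi+\varphi'')(\varphi'+\varphi'')\ne0$. This gives the required property.

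### Lemma 3 (Rigidity)

*Proof.* Let $R^2$ be the left-hand side, with $R\ge0$. Constants in $O(\cdot)$ depend only on $\delta$. Write

$$\bar x=\Pi x=\sum_c(\alpha_cu_c+\beta_cb_c),\qquad y=\tau\mathbf Nx=\tau\sum_c(\nu\beta_cu_c+\alpha_cb_c),$$

and let $A=\max_c\max(|\alpha_c|,|\beta_c|)$. We will show that

$$A\le KLC^{3/2}R \tag{3}$$

for a sufficiently large $K=K(\delta)\ge1$. This suffices, because $d\ge LC^2$ and

$$\|x\|\le R+\|\bar x\|\le R+2\sqrt{dC}\,A=O(d^{3/2}R).$$

Suppose that (3) fails, and put $\Delta=C^{3/2}R$. Then $R\le\Delta<A/(KL)$. The implied constants below do not depend on $K$.

*Step 1: the shape of $\bar x$ and $y$.* Let $S$ be the set that $Q_P$ keeps from $g=x+y$. The vector $x-r$ equals $x$ on $S$ and $-y$ off $S$. Also $|x_p-\bar x_p|\le R$ for all $p$. By Lemma 1, each bucket $B$ has a number $\gamma_B\ge0$ such that $|g_p|=\gamma_B+O(R)$ throughout $B$. Hence, for $p$ in bucket $B$,

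$$\begin{aligned}p\in S:&\quad \bar x_p=O(R),\quad |y_p|=\gamma_B+O(R);\\ p\notin S:&\quad y_p=O(R),\quad |\bar x_p|=\gamma_B+O(R).\end{aligned}\tag{4}$$

In particular, $|\bar x_p\pm y_p|=\gamma_B+O(R)$ for both signs.

*Step 2: one trap dominates.* A combination of signs with nearly constant modulus has only one large coefficient. This principle is familiar from Friedgut, Kalai, and Naor (2002), and we prove the elementary form that we need.

Suppose that $\psi=\sum_cv_c\chi_c$ has all $v_c=O(A)$, and that $|\psi|=\gamma+O(R)$ throughout $\Omega$ for some $\gamma\ge0$. Let $\mathbb E$ denote the mean over $\Omega$. Orthogonality gives $\mathbb E|\psi|=O(\sqrt C A)$. For $c\ne c'$, the property of the sign patterns gives

$$2|v_cv_{c'}|=\big|\mathbb E[(\psi^2-\gamma^2)\chi_c\chi_{c'}]\big|=O\big(R\,(\mathbb E|\psi|+R)\big)=O(\sqrt C AR). \tag{5}$$

Apply this to $\bar x\pm y$ in layer $1$, at $a=q$ and at $a=1$. The coefficients are $v_c=\ell_c(1)\Lambda(\alpha_c,\beta_c)$, where $\Lambda$ ranges over the four linear forms

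$$\alpha\pm\tau\nu\beta,\qquad \beta\pm\tau\alpha.$$

Any two of these forms have determinant of modulus at least $\min(2\nu,\,1-\tau_1^2\nu)>0$. Thus, for any two distinct forms,

$$\max(|\alpha|,|\beta|)=O\big(\max(|\Lambda(\alpha,\beta)|,|\Lambda'(\alpha,\beta)|)\big). \tag{6}$$

Let $c^*$ attain $A$. By (6), at least three of the forms have modulus at least a positive constant times $A$ at $(\alpha_{c^*},\beta_{c^*})$. By (5), those forms are $O(\sqrt CR)$ at every other trap. Applying (6) again gives $\alpha_c,\beta_c=O(\sqrt CR)$ for $c\ne c^*$.

Deleting all traps other than $c^*$ therefore changes each entry of $\bar x$ and $y$ by $O(\Delta)$. Dropping the index $c^*$, we conclude that (4) holds with errors $O(\Delta)$ for the vectors

$$\bar x=\alpha u+\beta b,\qquad y=\tau(\nu\beta u+\alpha b).$$

*Step 3: that trap catches $P$.* At a signal coordinate, one of $\bar x_p$ and $y_p$ is $O(\Delta)$. Hence $\min(|\alpha|,|\beta|)=O(\Delta)$.

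Suppose that $|\beta|=A$. In layer $1$, the magnitude of $\bar x+y$ is $\ell(1)A+O(\Delta)$ on decoys and $\tau\nu\ell(1)A+O(\Delta)$ on signals. These magnitudes agree up to $O(\Delta)$. Since $\tau\nu\le\tau_1\nu<1$, we get $A=O(\Delta)$, which is impossible for large $K$.

So $|\alpha|=A$. Then $|\bar x_p|\ge A$ on signals and $|y_p|\ge A$ on decoys. For large $K$, (4) forces $S=D$. Counting the kept coordinates of a bucket $B$ gives

$$k|B|=|\Omega|\sum_{j\in B}(\kappa+s(j)),$$

so $\sum_{j\in B}s(j)=0$. Applying (4) to a signal coordinate in each layer $j\in B$ gives $\ell(j)A=\gamma_B+O(\Delta)$. Levels within $B$ thus differ by $O(\Delta/A)$, which is less than $1/L$ for large $K$, so they are equal. The trap catches $P$, a contradiction. ∎

### Proposition 2 (Above the threshold)

*Proof.* Every $U_c$ has $d'=(1-\delta)d$ elements. Choose $q=O(L)$ large enough that

$$d'\ge\frac{200}{\tau_1-1},\qquad \tau_1\sqrt\nu+\frac{60}{\sqrt{d'}}<1. \tag{7}$$

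*Step 1: the two-worker problem.* Set $\tau=1+1/(K_1d^3)$, where the integer $K_1=K_1(\delta,\rho)$ is large enough that

$$\tau\le\tau_1,\qquad \tau^2-1\le\frac1{2K_0d^3},\qquad 1+\tau^2\nu\le\frac{\rho+\rho^\star}2.$$

This is possible because $1+\nu=\rho^\star$. Let $\mathbf H_\pm=\mathbf I\pm\tau\mathbf N$. By (2), these matrices lie strictly between $0$ and $2\mathbf I$, and

$$\tfrac12\big(\|\mathbf H_+x\|^2+\|\mathbf H_-x\|^2\big)=\|x\|^2+\tau^2\nu\|\Pi x\|^2.$$

So Assumption 2 holds with constant $(\rho+\rho^\star)/2$. The last two terms of (1) sum to

$$\delta\|x-\Pi x\|^2-\delta(\tau^2-1)\|\Pi x\|^2.$$

If $P$ is uncaught, discard the nonnegative terms of the second worker in (1). Lemma 3 and $\delta<1/2$ then give

$$\langle h_P(x),x\rangle\ge\frac\delta2\Big(\frac1{K_0d^3}-(\tau^2-1)\Big)\|x\|^2\ge2\zeta\|x\|^2. \tag{8}$$

*Step 2: the second problem.* For each trap $c$ and each $p\in U_c$, write $u=u_c$ and define

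$$\xi=5\Big(\frac u{d'}-u_p1_p\Big),\qquad \mathbf F_{c,p}=\frac{\xi u^\top+u\xi^\top}{\|u\|^2}-\frac{\langle\xi,u\rangle uu^\top}{\|u\|^4}.$$

Direct calculation gives

$$\sum_{p\in U_c}\mathbf F_{c,p}=0,\qquad \mathbf F_{c,p}u=\xi,\qquad \mathbf F_{c,p}w=-\frac{5u_pw_p}{\|u\|^2}u\quad\text{for }w\perp u. \tag{9}$$

Since $\|\xi\|\le20$ and $\|u\|^2\ge d'$, we have $\|\mathbf F_{c,p}\|\le60/\sqrt{d'}$.

Introduce $2Cd'$ *special* workers $(c,p,\pm)$ with Hessians $\mathbf I\pm\tau_1\mathbf N+\mathbf F_{c,p}$. By (7), these also lie strictly between $0$ and $2\mathbf I$. Add equally many *ordinary* workers with Hessians $\mathbf H_+$ and $\mathbf H_-$, until the total number $n$ satisfies

$$\pi:=\frac{2Cd'}n\le\min\Big(\frac\zeta4,\frac{\rho-\rho^\star}8\Big),\qquad \frac{10d}n<\theta:=\frac{\tau-1}{20}. \tag{10}$$

The mean Hessian is $\mathbf I$. The growth constant is at most $(\rho+\rho^\star)/2+4\pi\le\rho$. For fixed $\delta$ and $\rho$, both $d$ and $n$ are polynomial in $L$ and $C$, and all entries are rationals computable in polynomial time.

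*Step 3: uncaught bucketings converge.* A special worker's message has norm at most $2\|x\|$. By (8) and (10), the second problem satisfies

$$\langle h_P(x),x\rangle\ge\big(2\zeta(1-\pi)-2\pi\big)\|x\|^2\ge\zeta\|x\|^2.$$

In both problems $\|h_P(x)\|\le2\|x\|$, so

$$\|x-\eta h_P(x)\|^2\le(1-2\eta\zeta+4\eta^2)\|x\|^2\le(1-\eta\zeta)\|x\|^2.$$

This proves (i).

*Step 4: the kept sets near a trap.* Suppose that trap $c$ catches $P$, and drop the index from $u$, $b$, $U$ and $D$. Consider the open cone

$$\mathcal K=\{z(u+w):z>0,\ w\perp u,\ \|w_U\|<\theta,\ \|w_D\|<\theta\}.$$

By homogeneity, it suffices to analyze a step from $x=u+w$. Every entry of every $\mathbf H_iw$ has magnitude less than $4\theta=(\tau-1)/5$. Each bucket $B$ has a single level $\ell\ge1$ and exactly $k|B|$ decoys. There are three kinds of workers.

- An ordinary worker has $\mathbf H_iu=u\pm\tau b$. In each bucket, its decoys exceed its signals in magnitude by at least $\tau-1$. Adding $\mathbf H_iw$ preserves this order, so the worker keeps exactly $D$.

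- A special worker of a trap $c'\ne c$ has $\mathbf H_iu=u\pm\tau_1b+\mathbf F_{c',p}u$. By (7) and (9), the last term has entries of magnitude at most $40/d'\le(\tau_1-1)/5$. Each entry of $u\pm\tau_1b$ is therefore perturbed by less than $2(\tau_1-1)/5$ in total, so this worker also keeps exactly $D$.

- Worker $(c,p,\pm)$ has $\mathbf H_iu=u+\xi\pm\tau_1b$. Away from $p$, the entries of $\xi$ have magnitude at most $10/d'$, so the decoys still exceed the other signals. At $p$, the entry of $\mathbf H_iu$ is $-\lambda u_p$, where $\lambda=4-5/d'\ge3$. Its magnitude exceeds that of the decoys in its bucket by at least $1$. The worker therefore keeps $p$ and all of $D$ except one coordinate.

*Step 5: stalling.* In the two-worker problem, $h_P(x)=x_D$ on $\mathcal K$. A step $\eta\in(0,1]$ shrinks $x_D$ and leaves $x_U$ unchanged. The iterates stay in $\mathcal K$ with constant $z$. On $\mathcal K$ we have

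$$\tfrac12z^2\|u\|^2\le f(x)\le z^2\|u\|^2, \tag{11}$$

so $f(x_t)\ge f(x_0)/2$. Points on the ray $w=0$ are fixed for every step size.

*Step 6: divergence.* In the second problem, coordinate $p\in U$ is sent only by the two workers $(c,p,\pm)$, whose $\mathbf N$ terms cancel. By (9),

$$h_P(x)_U=\frac2n(-\lambda u+\mathbf Gw_U),\qquad \mathbf G=\operatorname{diag}\Big(1-\frac{5u_p^2}{\|u\|^2}\Big),\qquad 0\preceq\mathbf G\preceq\mathbf I.$$

On $D$, every entry is sent except for one entry, of magnitude at most $5$, at each of $2d'$ workers. The uncompressed gradients average to $x$. Hence $h_P(x)_D=w_D+\epsilon$ for a vector $\epsilon$ with $\|\epsilon\|\le10d/n<\theta$.

Let $\eta\in(0,1]$ and $\eta'=2\eta/n$. The next iterate $x^+$ satisfies

$$x^+_U=(1+\eta'\lambda)u+(\mathbf I-\eta'\mathbf G)w_U,\qquad x_D^+=(1-\eta)w_D-\eta\epsilon.$$

Its coefficient along $u$ is

$$z^+=1+\eta'\lambda-\eta'\frac{\langle\mathbf Gw_U,u\rangle}{\|u\|^2}\ge1+2\eta'.$$

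The component of $x_U^+$ orthogonal to $u$ has norm at most $\|w_U\|<\theta$, and $\|x_D^+\|<\theta$. Dividing by $z^+\ge1$ shows that $x^+\in\mathcal K$. Thus $z_{t+1}\ge(1+4\eta_t/n)z_t$ for all $t$, and (11) gives the stated growth.

Finally, let $w=0$. The gradients of workers $(c,p,+)$ and $(c,p,-)$ then have the same magnitudes, so the two workers omit the same decoy, with opposite values. Hence $\epsilon=0$ and $h_P(u)=-(2\lambda/n)u$. The growth bound therefore holds on this ray for all positive step sizes. ∎

### Proposition 3 (Arbitrary patterns and hardness)

*Proof.* For (i), apply Proposition 2 with one trap from Lemma 2(i) for each $P\notin\mathcal F$.

For (ii), take a nonempty 3-CNF formula without tautological clauses, and apply Proposition 2 to the traps of Lemma 2(ii). This takes polynomial time. If the formula is satisfiable, an uncaught bucketing into consecutive layers converges from every point. Otherwise every bucketing is caught, and so has a nonzero point that is fixed for every step size. ∎

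### Proposition 4 (Arbitrary delays)

*Proof.* List the bucketings outside $\mathcal F$ as $P_1,\dots,P_C$. Choose $m$ so that $k=\delta m$ is a positive integer and $m\ge k+1+C$. In each layer $j$, reserve $k+1$ decoy coordinates and $C$ signal coordinates $x_{c,j}$, $c\in[C]$.

For each $c$, introduce a *consensus* worker with loss

$$\phi_c(x)=\frac12\sum_{j=1}^L\Big(x_{c,j}-\frac1L\sum_{j'}x_{c,j'}\Big)^2.$$

For each *test* $(c,j,j')$ with $j<j'$, choose a set $D$ of decoys with $k$ elements in every layer other than $j$ and $j'$. In layers $j$ and $j'$, give it $k$ and $k-1$ elements if $P_c$ separates these layers, and $k-1$ and $k+1$ elements if $P_c$ joins them. Introduce two workers with losses

$$\frac12(x_{c,j}-1)^2\pm\Gamma\sum_{p\in D}x_p.$$

All losses are convex and $1$-smooth. Their average is

$$f(x)=\frac1n\sum_c\Big(\phi_c(x)+\sum_{j<j'}(x_{c,j}-1)^2\Big),$$

which is independent of $\Gamma$ and vanishes when all signals equal $1$.

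Fix $P$. A consensus gradient has at most one nonzero entry per layer, so it is always sent exactly. Call a test *open* if $P$ and $P_c$ disagree on whether $j$ and $j'$ share a bucket, and *closed* otherwise. Let $B$ be the bucket of $P$ that contains $j$. By construction, $B$ contains $k|B|-1$ elements of $D$ if the test is open, and $k|B|$ if it is closed.

Outside $B$, the two workers of a test have opposite gradients. By induction, their memories and messages there are opposite as well. Inside $B$, let $y_t$ be the value of $x_{c,j}-1$ at step $t$.

- If the test is open, each worker has at most $k|B|$ nonzero entries in $B$ and sends them all. The two messages sum to the exact gradient of $(x_{c,j}-1)^2$.

- If the test is closed and $\sum_{t'\le t}|y_{t'}|<\Gamma$, the signal entry, including any memory, has been smaller in magnitude than the decoys at every step up to $t$. Only the decoys are sent, and the two messages cancel.

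Suppose that $P=P_c$. All tests of $c$ are closed, and workers of other indices never touch the signals of $c$. By induction, these signals remain zero at every step $t<\Gamma$, whatever the step size. Hence $f(x_t)\ge1/n$, which proves (ii).

Suppose that $P\in\mathcal F$. Then every $c$ has an open test. Let $f_P$ be obtained from $f$ by deleting the terms of the closed tests. As a function of the $CL$ signals, $f_P$ is a nonnegative quadratic that vanishes only at the all-ones vector. Its Hessian therefore lies between $\mu\mathbf I$ and $\mathbf I$, for some $\mu\in(0,1)$ common to the finitely many $P\in\mathcal F$.

As long as the messages of all closed tests cancel, the algorithm performs gradient descent on $f_P$. With $\eta=1$, the signals at step $t$ are within distance $\sqrt{CL}(1-\mu)^t$ of the all-ones vector. Every test then satisfies

$$\sum_{t'\le t}|y_{t'}|\le\frac{\sqrt{CL}}\mu=:\Gamma_0.$$

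For $\Gamma>\Gamma_0$, induction shows that the closed tests cancel forever. Since $f$ is $1$-smooth and $CL\le d$, we obtain $f(x_t)\le\frac d2(1-\mu)^{2t}$, which proves (i). ∎
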